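\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[body={15cm,23cm}, top=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\eps}{\varepsilon}
\def \R {\mathbb{R}}
\def \rank {\mathrm{rank}}
\def \tr {\mathrm{tr}}

\begin{document}

\title{Approximating well-conditioned CP decompositions by linearly many
orthogonal terms in large dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract\ } Best approximations by sums of pairwise orthogonal rank-one tensors
always exist, but the known bound on the number of such terms needed to replace $R$ CP terms of
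order $N\geq 3$ is $R^{N-1}$. We prove that $CR$ terms give relative error at most $\eps$ whenever
three of the normalized factor matrices have condition number at most $\kappa$ and the
corresponding modes have size at least $CR$. The constant $C$ depends only on $N$, $\kappa$ and
$\eps$. If one of the three matrices also has sufficiently small coherence, then $C$ is bounded by
an explicit polynomial in $\kappa$ and $1/\eps$ that does not involve $N$. We also exhibit tensors
satisfying all these hypotheses for which strongly orthogonal decompositions, and decompositions
built from successive SVDs, cannot reach a certain fixed accuracy with fewer than $\Omega(R^2)$ terms.}

\vspace{0.5cm}
\noindent \textbf{Keywords\ } orthogonal rank, CP decomposition, low rank approximation,
orthogonalization, matrix discrepancy

\vspace{0.5cm}
\noindent \textbf{Mathematics Subject Classifications (2010)\ } 15A69, 15A60, 41A46

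\section{Introduction}

Let $N\geq 3$ and let $\mathcal{A}\in\R^{I_1\times\cdots\times I_N}$ have the
CANDECOMP/PARAFAC (CP) decomposition
\begin{equation}\label{cp}
\mathcal{A}=\sum_{r=1}^R\lambda_r\mathcal{T}_r,\qquad
\mathcal{T}_r=\mat{v}_r^{(1)}\otimes\cdots\otimes\mat{v}_r^{(N)},\qquad \|\mat{v}_r^{(n)}\|=1.
\end{equation}
Tensors of this form do not make up a closed set in general, so fitting (\ref{cp}) to data can be
ill-posed \cite{desilva}. One remedy is to use the orthogonal decompositions of Kolda \cite{kolda},
in which the rank-one terms are pairwise orthogonal. The least number of terms in such a
decomposition is the orthogonal rank, written $\rank_\bot$. Zeng \cite{zeng} proved that it is lower
semicontinuous, so that best approximations of bounded orthogonal rank exist. In his experiments on
real data they were almost as accurate as CP approximations, and clearly more accurate than
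approximations whose terms are orthogonal in prescribed modes. This raises the question of what
orthogonality costs: how many orthogonal terms are needed to do the work of $R$ unconstrained terms?

Splitting a tensor into fibers gives an orthogonal decomposition \cite{li}. Doing so for the core
of the HOSVD gives $\rank_\bot(\mathcal{A})\leq R^{N-1}$ \cite[Section 3]{zeng}, and the TTr1SVD
algorithm \cite{batselier} obeys the same bound. If a factor matrix is nearly an isometry, one can
instead replace it by the nearest isometry and keep $R$ terms; see \cite{auddy} for the perturbation
theory of nearly orthogonal decompositions. The error of this replacement is dictated by the factor
matrix and cannot be chosen. Decompositions with one or more orthonormal factor matrices, called
strongly orthogonal in \cite{zeng}, are studied in \cite{chen,sorensen}, and other structured
families in \cite{kolda,ribot}. To our knowledge, no bound of smaller order than $R^{N-1}$ has been
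published for an arbitrarily small prescribed error, even for factor matrices of condition number two.

We show that, for well-conditioned factors in large modes, orthogonality costs only a constant
factor. Suppose that three factor matrices of (\ref{cp}) have condition number at most $\kappa$.
For every $\eps>0$ there is a constant $C$, depending only on $N,\kappa,\eps$, such that
\begin{equation}\label{goal}
\min_{\rank_\bot(\mathcal{B})\leq CR}\|\mathcal{A}-\mathcal{B}\|\leq\eps\|\mathcal{A}\|
\end{equation}
whenever the three corresponding modes have size at least $CR$ (Corollary \ref{relative}).
The other factor matrices and the coefficients $\lambda_r$ are arbitrary, and the order $R$ is
optimal. If the error is measured against $(\sum_r\lambda_r^2)^{1/2}$, bounds on the three spectral
norms are enough (Theorem \ref{main}). With that error measure we can also allow a bounded number of
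large singular values in every factor matrix, provided all modes are large
(Proposition \ref{outliers}). The size condition is used in an essential way: the approximation
leaves the subspaces spanned by the factors. The constant $C$ is explicit when one of the three factor
matrices has small coherence (Theorem \ref{split}). In general it comes from a compactness argument.

The structured decompositions mentioned above cannot give (\ref{goal}). Each of them has a mode in
which any two terms are parallel or orthogonal. We prove that decompositions with this property need
$\Omega(R^2)$ terms for some well-conditioned tensors, however large the modes are
(Theorem \ref{sliced}). This supports the observation in \cite{zeng} that the mode in which two terms
are orthogonal should be allowed to vary irregularly from pair to pair.

Our starting point is Zeng's proof that a subtensor can have larger orthogonal rank than the whole
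tensor. There a factor matrix is given orthogonal columns by appending rows, and the appended part
can outweigh the original tensor. We first split each term into a bounded number of pieces and then
append rows in three modes at once. A parity constraint shares the orthogonality conditions among the
three modes, and the appended parts almost cancel in the sum.

Section \ref{sec2} collects two tools. Section \ref{sec3} contains the splitting construction.
Section \ref{sec4} removes the coherence assumption and proves (\ref{goal}). Lower bounds are in
Section \ref{sec5}, and Section \ref{sec6} lists the remaining questions.

\subsection*{Notation}

Vectors, matrices and tensors are written as $\mat{a}$, $\mat{A}$ and $\mathcal{A}$, and all are real.
The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm of a
matrix. We write $\mat{e}_r$ for a standard basis vector, $\mat{J}$ for the all-ones matrix,
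$\circledast$ for the Hadamard product, $\circledcirc$ for the Kronecker product and $\preceq$ for the
semidefinite order.

\section{Preliminaries}\label{sec2}

\subsection{Gram matrices and bounded decompositions}

For the decomposition (\ref{cp}), put $\blam=(\lambda_1,\ldots,\lambda_R)^T$ and
$$
\mat{V}^{(n)}=\begin{bmatrix}\mat{v}_1^{(n)}&\cdots&\mat{v}_R^{(n)}\end{bmatrix},\qquad
\mat{G}^{(n)}=\mat{V}^{(n)^T}\mat{V}^{(n)}=\big(g^{(n)}_{rs}\big).
$$
Thus $\langle\mathcal{T}_r,\mathcal{T}_s\rangle=\prod_n g^{(n)}_{rs}$. The \emph{coherence} of
$\mat{V}^{(n)}$ is $\max_{r\neq s}|g^{(n)}_{rs}|$. We number the modes so that the three distinguished
ones come first. For $\kappa\geq1$, we call (\ref{cp}) \emph{$\kappa$-bounded} if
$\|\mat{G}^{(n)}\|_2\leq\kappa$ for $n=1,2,3$. In this case
$(\mat{G}^{(n)})^2\preceq\kappa\mat{G}^{(n)}$, so
\begin{equation}\label{row}
\sum_{s=1}^R\big(g^{(n)}_{rs}\big)^2\leq\kappa\qquad\text{for all } r \text{ and } n=1,2,3.
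\end{equation}

\begin{lemma}\label{bessel}
Let $\mat{V}=[\mat{v}_1\ \cdots\ \mat{v}_R]$ satisfy
$\alpha\mat{I}\preceq\mat{V}^T\mat{V}\preceq\beta\mat{I}$. For any tensors $\mathcal{X}_r$ of a common size,
$$
\alpha\sum_r\|\mathcal{X}_r\|^2\leq\Big\|\sum_r\mat{v}_r\otimes\mathcal{X}_r\Big\|^2
\leq\beta\sum_r\|\mathcal{X}_r\|^2 .
$$
The same holds with the vectors $\mat{v}_r$ placed in any other mode.
\end{lemma}
\begin{proof}
The middle term is $\|\mat{V}\mat{X}\|^2$, where row $r$ of $\mat{X}$ lists the entries of $\mathcal{X}_r$.
\end{proof}

\subsection{Signings of symmetric matrices}

The following discrepancy theorem of Bownik extends results of Marcus, Spielman and Srivastava
\cite{mss} and of Kyng, Luh and Song \cite{kls}. We state the case of uniform signs.

\begin{theorem}[{\cite[Theorem 1.2]{bownik}}]\label{disc}
Let $\mat{A}_1,\ldots,\mat{A}_m$ be positive semidefinite matrices and let
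$\sigma^2=\max\big\{\max_i(\tr\,\mat{A}_i)^2,\ \|\sum_i\tr(\mat{A}_i)\mat{A}_i\|_2\big\}$.
Then $\|\sum_i\xi_i\mat{A}_i\|_2\leq4\sigma$ for some signs $\xi_i\in\{\pm1\}$.
\end{theorem}

\begin{lemma}\label{sign}
Let $\mat{P},\mat{Q}\in\R^{R\times R}$ be symmetric with zero diagonal, and put
$m_{rs}=\max\{|p_{rs}|,|q_{rs}|\}$. If $\sum_s m_{rs}^2\leq\rho^2$ for every $r$, then there is a
symmetric matrix $\bm{\Xi}$ with entries $\pm1$ such that
$\|\bm{\Xi}\circledast\mat{P}\|_2\leq32\rho$ and $\|\bm{\Xi}\circledast\mat{Q}\|_2\leq32\rho$.
\end{lemma}
\begin{proof}
For $r<s$, let $\mat{A}_{rs}$ be block diagonal with first block
$$
|p_{rs}|(\mat{e}_r\mat{e}_r^T+\mat{e}_s\mat{e}_s^T)+p_{rs}(\mat{e}_r\mat{e}_s^T+\mat{e}_s\mat{e}_r^T)
$$
and second block defined likewise from $q_{rs}$. It is positive semidefinite with trace at most
$4m_{rs}\leq4\rho$, and each block is $\preceq2m_{rs}(\mat{e}_r\mat{e}_r^T+\mat{e}_s\mat{e}_s^T)$.
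Hence $\|\sum\tr(\mat{A}_{rs})\mat{A}_{rs}\|_2\leq8\rho^2$, and Theorem \ref{disc} gives signs with
$\|\sum\xi_{rs}\mat{A}_{rs}\|_2\leq16\rho$. Deleting the diagonal at most doubles the norm and leaves
the blocks $\bm{\Xi}\circledast\mat{P}$ and $\bm{\Xi}\circledast\mat{Q}$.
\end{proof}

\section{Orthogonalization by splitting}\label{sec3}

We first treat decompositions with small coherence in one mode. The threshold below does not depend
on $R$, so the factor matrices can still be far from isometries.

\begin{theorem}\label{split}
Let $0<\eps\leq1$ and let $p\geq2^{20}\kappa/\eps^4$ be a power of two. Suppose that (\ref{cp}) is
$\kappa$-bounded and that for all $r\neq s$,
\begin{equation}\label{incoh}
\langle\mathcal{T}_r,\mathcal{T}_s\rangle=0\qquad\text{or}\qquad|g^{(1)}_{rs}|\leq p^{-5}.
\end{equation}
If $I_1,I_2,I_3\geq(p^3+1)R$, then there is a tensor $\mathcal{B}$ with
$$
\rank_\bot(\mathcal{B})\leq p^6R\qquad\text{and}\qquad\|\mathcal{A}-\mathcal{B}\|\leq\eps\|\blam\|.
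$$
\end{theorem}
\begin{proof}
Put $\mu=\sqrt{\kappa/p^3}$ and $\theta=87\sqrt{\kappa/p}$, so that $\theta\leq\eps^2/8$.
Let $m_{rs}=\max_{n\leq3}|g^{(n)}_{rs}|$. A pair $r\neq s$ with
$\langle\mathcal{T}_r,\mathcal{T}_s\rangle\neq0$ is called \emph{light} if $m_{rs}\leq\mu$, and
\emph{heavy} otherwise. Since $p^{-5}\leq\mu$, a heavy pair has $|g^{(n)}_{rs}|>\mu$ for $n=2$ or $n=3$.
By (\ref{row}), each $r$ belongs to at most $2\kappa/\mu^2=2p^3$ heavy pairs.

Let $F=(\mathbb{Z}/2)^{\log_2p}$ and $L=F^3$. We write $x=(x_1,x_2,x_3)$ for an element of $L$.
The group $L$ has $p^3$ characters $\chi:L\to\{\pm1\}$. As vectors in $\R^L$ they are pairwise
orthogonal and have squared norm $p^3$.

\medskip\noindent\emph{Step 1: characters and signs.}
We assign a character $\chi_{rs}=\chi_{sr}$ to each light pair, one pair at a time. The load of $\chi$
at $r$ is the sum of $m_{rs}^2$ over the pairs $\{r,s\}$ that have received $\chi$ so far. By (\ref{row}),
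the loads at any index add up to at most $3\kappa$. For the next pair we can therefore choose a
character whose loads at the two indices add up to at most $6\kappa/p^3=6\mu^2$. In the end every
load is at most $7\mu^2$.

Let $\mat{G}^{(n)}_\chi$ agree with $\mat{G}^{(n)}$ on the light pairs with character $\chi$ and vanish
elsewhere. For each $\chi$, apply Lemma \ref{sign} to $\mat{P}=\mat{Q}=\mat{G}^{(1)}_\chi$ to get
$\bm{\Xi}^{(1)}_\chi$. Apply it again to $\mat{P}=\mat{G}^{(2)}_\chi$ and
$\mat{Q}=-\bm{\Xi}^{(1)}_\chi\circledast\mat{G}^{(3)}_\chi$ to get $\bm{\Xi}^{(2)}_\chi$, and set
$\bm{\Xi}^{(3)}_\chi=-\bm{\Xi}^{(1)}_\chi\circledast\bm{\Xi}^{(2)}_\chi$. For a light pair, let
$\xi^{(n)}_{rs}$ be the $(r,s)$ entry of $\bm{\Xi}^{(n)}_{\chi_{rs}}$. Then
\begin{equation}\label{signs}
\xi^{(1)}_{rs}\xi^{(2)}_{rs}\xi^{(3)}_{rs}=-1\qquad\text{and}\qquad
\big\|\bm{\Xi}^{(n)}_\chi\circledast\mat{G}^{(n)}_\chi\big\|_2\leq32\sqrt7\,\mu\leq85\mu .
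\end{equation}

\medskip\noindent\emph{Step 2: new vectors.}
For $n=1,2,3$, define a symmetric matrix indexed by $\{1,\ldots,R\}\times L$:
$$
\mat{Z}^{(n)}\big((r,x),(s,y)\big)=
\begin{cases}
g^{(n)}_{rs}\,\xi^{(n)}_{rs}\,\chi_{rs}(x+y),&\text{if }\{r,s\}\text{ is light},\\
-g^{(1)}_{rs},&\text{if }\{r,s\}\text{ is heavy and }n=1,\\
0,&\text{otherwise}.
\end{cases}
$$
The light pairs contribute
$\sum_\chi(\bm{\Xi}^{(n)}_\chi\circledast\mat{G}^{(n)}_\chi)\circledcirc\chi\chi^T$. The characters are
orthogonal, so this matrix has spectral norm at most $85\mu p^3$. The heavy pairs contribute a symmetric
matrix with absolute row sums at most $2p^3\cdot p^3\cdot p^{-5}=2p$. Hence
$\|\mat{Z}^{(n)}\|_2\leq p^2\theta$.

Let $\mat{B}^{(n)}\in\R^{L\times L}$ have $(x,y)$ entry $1$ if $x_j=y_j$ for both $j\neq n$, and $0$
otherwise. It consists of $p^2$ all-ones diagonal blocks, so $\mat{J}\preceq p^2\mat{B}^{(n)}$ by the
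Cauchy--Schwarz inequality. Consequently
$$
\mat{I}\circledcirc\big(p^2\mat{B}^{(n)}-\mat{J}\big)+\big(p^2\theta\,\mat{I}+\mat{Z}^{(n)}\big)
$$
is positive semidefinite, and so is the Gram matrix of $p^3R$ vectors $\mat{z}^{(n)}_{r,x}$. Since
$I_n\geq(p^3+1)R$, we can take these vectors in $\R^{I_n}$ and orthogonal to the columns of
$\mat{V}^{(n)}$. The vectors $\mat{w}^{(n)}_{r,x}=\mat{v}^{(n)}_r+\mat{z}^{(n)}_{r,x}$ satisfy
\begin{align}
\big\langle\mat{w}^{(n)}_{r,x},\mat{w}^{(n)}_{r,y}\big\rangle
&=p^2\big(\mat{B}^{(n)}+\theta\mat{I}\big)(x,y),\label{same}\\
\big\langle\mat{w}^{(n)}_{r,x},\mat{w}^{(n)}_{s,y}\big\rangle
&=g^{(n)}_{rs}+\mat{Z}^{(n)}\big((r,x),(s,y)\big),\qquad r\neq s.\label{cross}
\end{align}

\medskip\noindent\emph{Step 3: orthogonality.}
Let $\Pi=\{(x^1,x^2,x^3)\in L^3: x^1+x^2+x^3=0\}$, a set of size $p^6$. For
$\pi=(x^1,x^2,x^3)\in\Pi$, put
$$
\mathcal{W}_{r,\pi}=\mat{w}^{(1)}_{r,x^1}\otimes\mat{w}^{(2)}_{r,x^2}\otimes\mat{w}^{(3)}_{r,x^3}
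\otimes\mat{v}^{(4)}_r\otimes\cdots\otimes\mat{v}^{(N)}_r .
$$
Let $\pi'=(y^1,y^2,y^3)\in\Pi$ and $(r,\pi)\neq(s,\pi')$. We check that
$\langle\mathcal{W}_{r,\pi},\mathcal{W}_{s,\pi'}\rangle=0$.
\begin{itemize}
\item Suppose $r=s$. Since $x^j_j=\sum_{n\neq j}x^n_j$, an element of $\Pi$ is determined by its six
coordinates $x^n_j$ with $j\neq n$. Thus $x^n_j\neq y^n_j$ for some $j\neq n$, and (\ref{same})
vanishes in mode $n$.
\item Suppose $\{r,s\}$ is light. By (\ref{signs}), the three signs
$\xi^{(n)}_{rs}\chi_{rs}(x^n+y^n)$ have product $-\chi_{rs}(0)=-1$. One of them equals $-1$, and
(\ref{cross}) vanishes in that mode.
\item If $\{r,s\}$ is heavy, then (\ref{cross}) vanishes in mode $1$.
\item In the remaining case the inner product equals $\langle\mathcal{T}_r,\mathcal{T}_s\rangle=0$.
\end{itemize}

\noindent\emph{Step 4: the error.}
Let $\mathcal{B}=p^{-6}\sum_r\sum_{\pi\in\Pi}\lambda_r\mathcal{W}_{r,\pi}$. By Step 3 its orthogonal
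rank is at most $p^6R$. By (\ref{same}), $\|\mathcal{W}_{r,\pi}\|^2=p^6(1+\theta)^3$, so
$\|\mathcal{B}\|^2=(1+\theta)^3\|\blam\|^2$. Projecting modes $1,2,3$ orthogonally onto the column
spaces of the factor matrices sends $\mathcal{W}_{r,\pi}$ to $\mathcal{T}_r$, and hence $\mathcal{B}$
to $\mathcal{A}$. Therefore $\|\mathcal{B}-\mathcal{A}\|^2=\|\mathcal{B}\|^2-\|\mathcal{A}\|^2$.
By (\ref{incoh}) and (\ref{row}),
$$
\sum_{s\neq r}|\langle\mathcal{T}_r,\mathcal{T}_s\rangle|
\leq p^{-5}\sum_s\big|g^{(2)}_{rs}g^{(3)}_{rs}\big|\leq\kappa p^{-5}\leq\theta ,
$$
so $\|\mathcal{A}\|^2\geq(1-\theta)\|\blam\|^2$. As $\theta\leq1$, we obtain
$\|\mathcal{B}-\mathcal{A}\|^2\leq8\theta\|\blam\|^2\leq\eps^2\|\blam\|^2$.
\end{proof}

The parity argument in Step 3 has the same form as Mermin's argument for three-particle correlations
\cite{mermin}. The gain comes from the sizes. Spreading the pairs over $p^3$ characters makes
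$\|\mat{Z}^{(n)}\|_2=O(\sqrt{\kappa}\,p^{3/2})$, while the split vectors have squared length about $p^2$.

\section{Low orthogonal rank approximation of bounded decompositions}\label{sec4}

\subsection{Reduction of coherence}

To remove (\ref{incoh}), we approximate the columns of one factor matrix by short combinations of
incoherent vectors. Longer combinations will force a larger $p$ in Theorem \ref{split}, so the
coherence has to be small in terms of their length. This order of quantifiers is the one in the strong
regularity lemma \cite{afks}. The proof uses an ultraproduct, as in \cite{elek}, and entrywise limits
of matrices, as in the theory of limit operators \cite{spakula}.

\begin{lemma}\label{reg}
Let $\delta,\gamma\in(0,1]$ and $\kappa\geq1$, and let $\eta:\mathbb{N}\to(0,1]$ be any function.
There is an integer $D_0$ with the following property. Let $\mat{V}=[\mat{v}_1\ \cdots\ \mat{v}_R]$ be a
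matrix of any size with unit columns and $\delta\mat{I}\preceq\mat{V}^T\mat{V}\preceq\kappa\mat{I}$,
and let $\blam\in\R^R$ be nonzero. Then there are an integer $D\leq D_0$, a matrix
$\mat{U}=[\mat{u}_1\ \cdots\ \mat{u}_M]$ with $M\leq R$ unit columns, and $\mat{Y}\in\R^{M\times R}$ such that
\begin{itemize}
\item[(i)] $\|\mat{U}\|_2^2\leq2\kappa/\delta$ and $|\langle\mat{u}_l,\mat{u}_m\rangle|\leq\eta(D)$ for $l\neq m$;
\item[(ii)] each row and each column of $\mat{Y}$ has at most $D$ nonzero entries, and
$\|\mat{Y}\mat{e}_r\|^2\leq2\kappa$ for all $r$;
\item[(iii)] $\sum_r\lambda_r^2\|\mat{v}_r-\mat{U}\mat{Y}\mat{e}_r\|^2\leq\gamma\|\blam\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose not. For each $\nu\in\mathbb{N}$, choose $\mat{V}_\nu$ with $R_\nu$ columns and a unit vector
$\blam_\nu$ for which no $D\leq\nu$ works. Let $\mat{G}$ be the sequence of Gram matrices
$(\mat{V}_\nu^T\mat{V}_\nu)_\nu$. All operations on sequences of matrices are termwise.

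\medskip\noindent\emph{Step 1: the limit space.}
Fix a nonprincipal ultrafilter $\omega$ on $\mathbb{N}$. ``Almost all $\nu$'' means all $\nu$ in a
member of $\omega$. Let $\Omega$ be the set of sequences $i=(i_\nu)$ with $1\leq i_\nu\leq R_\nu$, where
two sequences are identified if they agree for almost all $\nu$. Sets
$S_\nu\subseteq\{1,\ldots,R_\nu\}$ define the set
$S=\{i\in\Omega: i_\nu\in S_\nu\text{ for almost all }\nu\}$. By Loeb's theorem \cite{loeb}, there is a
countably additive probability measure $\mathbb{P}$ on $\Omega$ for which every such $S$ is measurable and
$$
\mathbb{P}(S)=\lim_\omega\sum_{r\in S_\nu}\lambda_{\nu,r}^2 .
$$

Consider sequences $\mat{M}=(\mat{M}_\nu)$ of $R_\nu\times R_\nu$ matrices with finite norm
$\sup_\nu\|\mat{M}_\nu\|_2$, and put $\widehat{\mat{M}}(i,j)=\lim_\omega\mat{M}_\nu(i_\nu,j_\nu)$.
Every finite principal submatrix of $\widehat{\mat{M}}$ is a limit of principal submatrices of the
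$\mat{M}_\nu$. Thus $\widehat{\mat{M}}$ is a bounded operator on $\ell^2(\Omega)$. The map
$\mat{M}\mapsto\widehat{\mat{M}}$ is linear, does not increase norms, and preserves transposes and
the semidefinite order. In particular, $\delta\mat{I}\preceq\widehat{\mat{G}}\preceq\kappa\mat{I}$.

Call such a sequence \emph{sparse} if the number of nonzero entries in its rows and columns is bounded
independently of $\nu$. Let $\mathscr{S}$ be the norm closure of the algebra of sparse sequences. If
$\mat{M}'$ is sparse and $j\in\Omega$, then column $j_\nu$ of $\mat{M}'_\nu$ has the same number of nonzero
entries for almost all $\nu$. Their positions define finitely many distinct points of $\Omega$, outside
which $\widehat{\mat{M}'}\mat{e}_j$ vanishes. Limits commute with finite sums, so
$\widehat{\mat{M}\mat{M}'}=\widehat{\mat{M}}\,\widehat{\mat{M}'}$. By continuity and transposition, this
identity holds whenever either factor lies in $\mathscr{S}$. We record three consequences of the
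construction.
\begin{itemize}
\item[(a)] If $\mat{M}$ is sparse and symmetric and $f$ is continuous, then $f(\mat{M})\in\mathscr{S}$ and
$\widehat{f(\mat{M})}=f(\widehat{\mat{M}})$. This follows by polynomial approximation.
\item[(b)] If $\mat{M}\in\mathscr{S}$, then
$\lim_\omega\|\mat{M}_\nu\mat{e}_{i_\nu}\|=\|\widehat{\mat{M}}\mat{e}_i\|$. This follows from the
$(i,i)$ entry of $\widehat{\mat{M}^T\mat{M}}$.
\item[(c)] For every $\mat{M}$,
$\lim_\omega\max_m|\mat{M}_\nu(m,i_\nu)|\leq\|\widehat{\mat{M}}\mat{e}_i\|$. Indeed, the maximizing
indices define a point of $\Omega$.
\end{itemize}

\noindent\emph{Step 2: truncation.}
If $\mat{y}_t\to\mat{y}$ in $\ell^2(\Omega)$, then the convergence persists when some entries of
$\mat{y}_t$ of modulus at most $1/t$ are replaced by zero. The reason is that the deleted part has norm
at most
\begin{equation}\label{trunc}
\|\mat{y}_t-\mat{y}\|+\Big(\sum_{j\in\Omega}\min\{|\mat{y}(j)|,1/t\}^2\Big)^{1/2}\longrightarrow0 .
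\end{equation}
For $t\in\mathbb{N}$, let $\mat{G}_{[t]}$ arise from $\mat{G}$ by deleting all entries of modulus less
than $1/t$. As in (\ref{row}), at most $\kappa t^2$ entries remain in each row, so $\mat{G}_{[t]}$ is
sparse and has finite norm. By (\ref{trunc}), $\widehat{\mat{G}}_{[t]}\to\widehat{\mat{G}}$ on finitely
supported vectors. If self-adjoint operators converge pointwise on a common core, then every bounded
continuous function of them converges strongly \cite[Theorems VIII.25(a) and VIII.20(b)]{reed}.
We apply this to $h$ and $1/h$, where $h(x)=\min\{\max\{x,\delta\},\kappa\}^{1/2}$, and get
$h(\widehat{\mat{G}}_{[t]})^{\pm1}\to\widehat{\mat{G}}^{\pm1/2}$ strongly.

Put $\mat{X}_{[t]}=h(\mat{G}_{[t]})^{-1}$, whose terms have spectral norm at most $\delta^{-1/2}$.
For $s\in\mathbb{N}$, let $\mat{Y}_{[s]}$ arise from $h(\mat{G}_{[s]})$ by deleting all entries of modulus
less than $1/s$. Its rows and columns have squared norm at most $\kappa$, and hence at most
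$D_s=\lceil\kappa s^2\rceil$ nonzero entries. By (a), $\widehat{\mat{X}}_{[t]}\to\widehat{\mat{G}}^{-1/2}$
strongly. By (a) and (\ref{trunc}), $\widehat{\mat{Y}}_{[s]}\mat{e}_i\to\widehat{\mat{G}}^{1/2}\mat{e}_i$.
Therefore, for every $i\in\Omega$,
\begin{equation}\label{limits}
\lim_{t\to\infty}\big\|(\widehat{\mat{X}}_{[t]}\widehat{\mat{G}}\widehat{\mat{X}}_{[t]}-\mat{I})\mat{e}_i\big\|=0,
\qquad
\lim_{s\to\infty}\lim_{t\to\infty}\big\|(\widehat{\mat{X}}_{[t]}\widehat{\mat{Y}}_{[s]}-\mat{I})\mat{e}_i\big\|=0 .
\end{equation}

\medskip\noindent\emph{Step 3: return to finite matrices.}
Fix $s,t,\nu$ and omit the index $\nu$ from the matrices. Call $l$ \emph{good} if every entry in column
$l$ of $\mat{X}_{[t]}\mat{G}\mat{X}_{[t]}-\mat{I}$ has modulus at most $\eta(D_s)/2$. Let $S_\nu(s,t)$
consist of those $r$ for which
$$
\|(\mat{X}_{[t]}\mat{Y}_{[s]}-\mat{I})\mat{e}_r\|^2\leq\frac{\gamma}{2\kappa}
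\quad\text{and every } l \text{ with } \mat{Y}_{[s]}(l,r)\neq0\text{ is good}.
$$
Let $S(s,t)$ be the corresponding subset of $\Omega$. For given $i\in\Omega$ and $s$, the second
condition concerns finitely many points of $\Omega$, and these do not depend on $t$. By (\ref{limits}),
(b) and (c), for all sufficiently large $s$ the point $i$ lies in $S(s,t)$ for all sufficiently large
$t$. Two applications of Fatou's lemma give $\liminf_s\liminf_t\mathbb{P}(S(s,t))=1$. We can thus fix
$s$, $t$ and $\nu\geq D_s$ with $\sum_{r\notin S_\nu(s,t)}\lambda_{\nu,r}^2<\gamma/2$.

For good $l$, put $c_l=\|\mat{V}\mat{X}_{[t]}\mat{e}_l\|$ and
$\mat{u}_l=\mat{V}\mat{X}_{[t]}\mat{e}_l/c_l$. Define $\mat{Y}(l,r)=c_l\mat{Y}_{[s]}(l,r)$ if
$r\in S_\nu(s,t)$, and $\mat{Y}(l,r)=0$ otherwise. Since $1/2\leq c_l^2\leq3/2$, properties (i) and (ii)
hold with $D=D_s$. For $r\in S_\nu(s,t)$ we have
$\mat{U}\mat{Y}\mat{e}_r=\mat{V}\mat{X}_{[t]}\mat{Y}_{[s]}\mat{e}_r$, so
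$\|\mat{v}_r-\mat{U}\mat{Y}\mat{e}_r\|^2\leq\gamma/2$. For the other $r$ this quantity equals $1$.
Thus (iii) holds as well, contrary to the choice of $\mat{V}_\nu$ and $\blam_\nu$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
For all $N\geq3$, $\kappa\geq1$ and $0<\eps\leq1$ there is a constant $C=C(N,\kappa,\eps)$ with the
following property. If (\ref{cp}) is $\kappa$-bounded and $I_1,I_2,I_3\geq CR$, then there is a tensor
$\mathcal{B}\in\R^{I_1\times\cdots\times I_N}$ with
$$
\rank_\bot(\mathcal{B})\leq CR\qquad\text{and}\qquad\|\mathcal{A}-\mathcal{B}\|\leq\eps\|\blam\|.
$$
\end{theorem}
\begin{proof}
We may assume $\blam\neq\mat{0}$. Put
$$
\delta=\frac{\eps^2}{162\kappa},\qquad\gamma=\frac{\eps^2}{9\kappa},\qquad
\eps'=\frac{\eps}{6\kappa},\qquad\kappa_D=\frac{2\kappa D^{N-1}}{\delta}.
$$
Let $p_D$ be the least power of two with $p_D\geq2^{20}\kappa_D/(\eps')^4$, and let $\eta(D)=p_D^{-5}$.
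Take $D_0$ from Lemma \ref{reg} and set $C=p_{D_0}^6D_0^{N-1}$. We modify $\mathcal{A}$ three times, each
time by at most $\eps\|\blam\|/3$.

First, for $n=1,2,3$ in turn, replace $\mat{v}^{(n)}_r$ by
$\sqrt{1-\delta}\,\mat{v}^{(n)}_r+\sqrt{\delta}\,\mat{f}^{(n)}_r$, where the $\mat{f}^{(n)}_r$ are
orthonormal and orthogonal to the columns of $\mat{V}^{(n)}$. This is possible because $I_n\geq2R$.
The Gram matrix becomes $(1-\delta)\mat{G}^{(n)}+\delta\mat{I}$, so the decomposition stays
$\kappa$-bounded. Each vector moves by at most $\sqrt{2\delta}$. By Lemma \ref{bessel}, applied in another
of the first three modes, each of the three replacements changes the tensor by at most
$\sqrt{2\delta\kappa}\,\|\blam\|=\eps\|\blam\|/9$. Keeping the notation, we now have
$\delta\mat{I}\preceq\mat{G}^{(n)}\preceq\kappa\mat{I}$ for $n=1,2,3$.

Second, apply Lemma \ref{reg} to $\mat{V}^{(1)}$ and $\blam$, and replace $\mat{v}^{(1)}_r$ by
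$\mat{U}\mat{Y}\mat{e}_r$. By (iii) and Lemma \ref{bessel} in mode $2$, the change is at most
$\sqrt{\kappa\gamma}\,\|\blam\|=\eps\|\blam\|/3$. The resulting tensor is
$$
\mathcal{A}'=\sum_{l=1}^M\mat{u}_l\otimes\mathcal{M}_l,\qquad
\mathcal{M}_l=\sum_r\lambda_r\mat{Y}(l,r)\,\mat{v}^{(2)}_r\otimes\cdots\otimes\mat{v}^{(N)}_r .
$$
Lemma \ref{bessel} and (ii) give $\sum_l\|\mathcal{M}_l\|^2\leq2\kappa^2\|\blam\|^2$. For $n\geq2$, let
$E^{(n)}_l$ be the span of the at most $D$ vectors $\mat{v}^{(n)}_r$ with $\mat{Y}(l,r)\neq0$. Choose an
orthonormal basis of each $E^{(n)}_l$ and expand $\mathcal{M}_l$ in the product basis. This gives a
decomposition of $\mathcal{A}'$ of the form (\ref{cp}) with at most $D^{N-1}R$ terms and with coefficient
norm at most $2\kappa\|\blam\|$. Two terms with the same $l$ are orthogonal. For terms with different $l$,
the mode-$1$ inner product has modulus at most $p_D^{-5}$. Thus (\ref{incoh}) holds with $p=p_D$.

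This decomposition is $\kappa_D$-bounded. In mode $1$ this follows from (i), because each $\mat{u}_l$
occurs at most $D^{N-1}$ times. For $n=2,3$, let $\mat{P}_l$ be the orthogonal projector onto $E^{(n)}_l$.
Every principal submatrix of $\mat{G}^{(n)}$ has eigenvalues at least $\delta$, so
$$
\mat{P}_l\preceq\delta^{-1}\sum_{r:\,\mat{Y}(l,r)\neq0}\mat{v}^{(n)}_r\mat{v}^{(n)^T}_r .
$$
Each basis vector of $E^{(n)}_l$ occurs at most $D^{N-2}$ times, and each $r$ occurs for at most $D$
values of $l$. Hence the new mode-$n$ factor matrix $\mat{W}$ satisfies
$$
\mat{W}\mat{W}^T\preceq D^{N-2}\sum_l\mat{P}_l
\preceq\delta^{-1}D^{N-1}\mat{V}^{(n)}\mat{V}^{(n)^T}\preceq\kappa_D\mat{I}.
$$

Third, apply Theorem \ref{split} to this decomposition with $\kappa_D$, $\eps'$ and $p_D$. Its size
condition holds because $(p_D^3+1)D^{N-1}\leq C$. We obtain a tensor of orthogonal rank at most
$p_D^6D^{N-1}R\leq CR$ within distance $2\kappa\eps'\|\blam\|=\eps\|\blam\|/3$ of $\mathcal{A}'$.
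\end{proof}

We can now compare best orthogonal approximations of an arbitrary tensor with its well-conditioned CP
approximations. The minimum below is attained by lower semicontinuity \cite{zeng}.

\begin{corollary}\label{relative}
Let $0<\eps\leq1$, and suppose that $\mat{V}^{(1)},\mat{V}^{(2)},\mat{V}^{(3)}$ in (\ref{cp}) have full
column rank and condition number at most $\kappa$. Let $C=C(N,\kappa^2,\eps/\kappa)$ and
$I_1,I_2,I_3\geq CR$. Then for every $\mathcal{X}\in\R^{I_1\times\cdots\times I_N}$,
$$
\min_{\rank_\bot(\mathcal{B})\leq CR}\|\mathcal{X}-\mathcal{B}\|
\leq\|\mathcal{X}-\mathcal{A}\|+\eps\|\mathcal{A}\| .
$$
If $\mat{V}^{(1)}$ also has coherence at most $q^{-5}$, where $q=2^{21}\kappa^6/\eps^4$, then one can take
$C=q^6$ instead.
\end{corollary}
\begin{proof}
The columns are unit vectors, so the singular values of the three matrices lie in $[1/\kappa,\kappa]$.
Thus (\ref{cp}) is $\kappa^2$-bounded, and $\|\blam\|\leq\kappa\|\mathcal{A}\|$ by Lemma \ref{bessel}.
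Use Theorem \ref{main} and the triangle inequality. For the last claim, use Theorem \ref{split} with a
power of two $p\in[q/2,q]$.
\end{proof}

\subsection{Factor matrices with large singular values}

If the columns of a factor matrix share a common direction, its Gram matrix can have an eigenvalue of
order $R$. A bounded number of such eigenvalues does not affect the linear growth.

\begin{proposition}\label{outliers}
For all $N\geq3$, $\kappa\geq1$ and $0<\eps\leq1$ there is a constant $C'$ with the following property.
Let $1\leq k\leq R$. Suppose that for every $n=1,\ldots,N$, the matrix $\mat{G}^{(n)}$ has at most $k$
eigenvalues larger than $\kappa$ and $I_n\geq C'R$. Then there is a tensor $\mathcal{B}$ with
$$
\rank_\bot(\mathcal{B})\leq2^N\big(k^{N-2}+C'k^{N-3}\big)R\qquad\text{and}\qquad
\|\mathcal{A}-\mathcal{B}\|\leq\eps\|\blam\| .
$$
\end{proposition}
\begin{proof}
Put $\eps_1=2^{-N}\eps$, $\beta=\eps_1/(3\sqrt{\kappa})$ and
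$C'=1+\max_{3\leq d\leq N}C(d,\kappa/\beta^2,\eps_1)$. Let $E_n$ be spanned by the left singular vectors
of $\mat{V}^{(n)}$ with singular values larger than $\sqrt{\kappa}$. Then $\dim E_n\leq k$ and
$\dim E_n^\bot\geq(C'-1)R$. For $\Gamma\subseteq\{1,\ldots,N\}$, consider the product of the spaces $E_n$
for $n\in\Gamma$ and $E_n^\bot$ for $n\notin\Gamma$. These $2^N$ blocks are mutually orthogonal, so we may
approximate the component of $\mathcal{A}$ in each block separately, by terms from that block.

If $|\Gamma|\geq N-2$, slice the component along orthonormal bases of $N-2$ of the spaces $E_n$,
$n\in\Gamma$. This gives at most $k^{N-2}$ matrices of rank at most $R$. Their SVDs decompose the
component exactly.

If $|\Gamma|\leq N-3$, slice along all modes in $\Gamma$. There are at most $k^{N-3}$ slices. Each has the
form $\sum_r\lambda'_r\bigotimes_{n\notin\Gamma}\bar{\mat{v}}^{(n)}_r$, where $\bar{\mat{v}}^{(n)}_r$ is
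the projection of $\mat{v}^{(n)}_r$ onto $E_n^\bot$. The projected vectors have norm at most $1$, and
their Gram matrices have spectral norm at most $\kappa$. The sum of $\|\blam'\|^2$ over the slices is at
most $\|\blam\|^2$. Fix three modes outside $\Gamma$. For each of them in turn, discard the terms whose
vector in that mode is shorter than $\beta$. By Lemma \ref{bessel} in another of the three modes, this
changes the slice by at most $3\beta\sqrt{\kappa}\,\|\blam'\|=\eps_1\|\blam'\|$ in total. After
normalization, the remaining nonzero terms form a $\kappa/\beta^2$-bounded decomposition with coefficient
norm at most $\|\blam'\|$. Theorem \ref{main}, applied within the spaces $E_n^\bot$, then approximates
the slice by at most $C'R$ orthogonal terms with total error at most $2\eps_1\|\blam'\|$.

Summing over slices and blocks, the squared error is at most
$2^N\cdot4\eps_1^2\|\blam\|^2\leq\eps^2\|\blam\|^2$.
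\end{proof}

Since $\tr\,\mat{G}^{(n)}=R$, the eigenvalue hypothesis always holds with $k=\lceil R/\kappa\rceil$.
The number of terms is then at most $2^N\kappa^{-1}R^{N-1}+2^N(C'+1)R^{N-2}$. Taking $\kappa$ large gives
a statement with no assumption on the factors.

\begin{corollary}
For all $N\geq3$ and $\eps,\alpha\in(0,1]$ there is a constant $C''$ such that the following holds.
If $R\geq C''$ and $I_n\geq C''R$ for all $n$, then every tensor (\ref{cp}) is within distance
$\eps\|\blam\|$ of a tensor of orthogonal rank at most $\alpha R^{N-1}$.
\end{corollary}

\section{Comparison with other decompositions}\label{sec5}

\subsection{General orthogonal decompositions}

Suppose that $|\langle\mathcal{A},\mathcal{U}\rangle|\leq1$ for every unit rank-one tensor $\mathcal{U}$.
Projecting $\mathcal{A}$ onto the span of an orthonormal list of rank-one tensors gives
$$
\|\mathcal{A}-\mathcal{B}\|^2\geq\|\mathcal{A}\|^2-\rank_\bot(\mathcal{B});
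$$
compare \cite[Section 2.1]{li}. For $\mathcal{A}=\sum_{r=1}^R\mat{e}_r\otimes\cdots\otimes\mat{e}_r$,
relative error $\eps$ therefore requires $(1-\eps^2)R$ terms. So the order $R$ in
Corollary \ref{relative} is optimal. The hypothesis on the factors cannot simply be omitted either.
The multiplication tensor of $2^j\times2^j$ matrices has rank at most $7^j$ \cite{strassen}, squared norm
$8^j$, and inner product at most $1$ with every unit rank-one tensor \cite[Corollary 1.10]{derksen}.
It needs $(1-\eps^2)8^j$ orthogonal terms, even after zero slices are appended.

\subsection{Strongly orthogonal and SVD-based decompositions}

Call a sum of rank-one tensors \emph{sliced} if there is a mode in which the vectors of any two terms are
parallel or orthogonal. This class contains the strongly orthogonal decompositions of both \cite{kolda}
and \cite{zeng}, fiber decompositions in any orthonormal bases, the output of TTr1SVD \cite{batselier},
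the basis-aligned decompositions of \cite{ribot}, and all their truncations.

\begin{theorem}\label{sliced}
There are absolute constants $c>0$ and $R_0$ such that the following holds for all $N\geq3$, $R\geq R_0$
and $I_1,\ldots,I_N\geq R$. There is a tensor (\ref{cp}) with all $\lambda_r=1$ such that
\begin{itemize}
\item[(i)] for every $n$, the eigenvalues of $\mat{G}^{(n)}$ lie in $[1/2,3/2]$ and $\mat{V}^{(n)}$ has
coherence at most $R^{-1/2}$;
\item[(ii)] every sliced sum $\mathcal{B}$ with $\|\mathcal{A}-\mathcal{B}\|\leq10^{-3}\|\blam\|$ has at
least $cR^2$ terms.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mat{H}\in\R^{R\times R}$ be symmetric with zero diagonal, and let its entries above the diagonal be
independent and uniform on $\{\pm1/(8\sqrt{R})\}$. For a unit vector $\mat{y}$, Hoeffding's inequality
gives $\Pr(|\mat{y}^T\mat{H}\mat{y}|\geq a/2)\leq2e^{-4a^2R}$. The unit sphere of $\R^k$ has a $1/4$-net
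with at most $9^k$ points, and the spectral norm of a symmetric matrix is at most twice the largest
modulus of its quadratic form on this net. So each $k\times k$ principal submatrix of $\mat{H}$ has
spectral norm at least $a$ with probability at most $2\cdot9^ke^{-4a^2R}$. Choose $\tau\in(0,1)$ with
$\tau\ln(9e/\tau)<4\cdot10^{-6}$. Apply the estimate with $(k,a)=(R,1)$, and with
$(k,a)=(\lfloor\tau R\rfloor,10^{-3})$ for each of the at most $(e/\tau)^{\tau R}$ submatrices of that
size. For large $R$ we obtain a matrix $\mat{H}$ with $\|\mat{H}\|_2\leq1$ and
\begin{equation}\label{sparse}
|\mat{x}^T\mat{H}\mat{x}|\leq10^{-3}\|\mat{x}\|^2\quad\text{whenever }\mat{x}\text{ has at most }
\tau R\text{ nonzero entries}.
\end{equation}
Choose all factor matrices with Gram matrix $\mat{G}=\mat{I}+\mat{H}/2$. Then (i) holds, and
$\tr(\mat{H}\mat{G})=(R-1)/128$.

Let $\mathcal{B}$ be as in (ii), with $K$ terms. By symmetry we may assume that it is sliced in mode $1$.
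There is then an orthonormal basis $\{\mat{f}_l\}$ of $\R^{I_1}$ such that every mode-$1$ vector of
$\mathcal{B}$ is parallel to some $\mat{f}_l$. Let $k_l$ terms belong to $\mat{f}_l$, and put
$\mat{y}_l=\mat{V}^{(1)^T}\mat{f}_l$. Then
$$
\sum_l\mat{y}_l\mat{y}_l^T=\mat{G},\qquad\sum_l\|\mat{y}_l\|^2=R,\qquad\|\mat{y}_l\|^2\leq3/2 .
$$
Write $\mat{y}_l=\mat{x}_l+\mat{z}_l$, where $\mat{x}_l$ keeps the $\min\{k_l,R\}$ entries of largest modulus.

Contract mode $1$ with $\mat{f}_l$ and unfold along mode $2$. For $\mathcal{B}$ this gives a matrix of rank
at most $k_l$. For $\mathcal{A}$ it gives $\mat{V}^{(2)}\mathrm{diag}(\mat{y}_l)\mat{W}^T$, where
$\mat{W}^T\mat{W}$ is the Hadamard product of $N-2$ copies of $\mat{G}$. By the Schur product theorem,
$\mat{W}^T\mat{W}\succeq\mat{I}/2$. The pseudoinverses of $\mat{V}^{(2)}$ and $\mat{W}$ thus have spectral
norm at most $\sqrt2$. Multiplying by them and applying the Eckart--Young theorem to
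$\mathrm{diag}(\mat{y}_l)$, we get
$$
\sum_l\|\mat{z}_l\|^2\leq4\|\mathcal{A}-\mathcal{B}\|^2\leq4\cdot10^{-6}R .
$$
If $k_l\leq\tau R$, then (\ref{sparse}) gives
$$
\mat{y}_l^T\mat{H}\mat{y}_l=\mat{x}_l^T\mat{H}\mat{x}_l+\mat{z}_l^T\mat{H}(\mat{x}_l+\mat{y}_l)
\leq10^{-3}\|\mat{y}_l\|^2+2\|\mat{z}_l\|\|\mat{y}_l\| .
$$
There are at most $K/(\tau R)$ other indices $l$, and each has $\mat{y}_l^T\mat{H}\mat{y}_l\leq3/2$.
Summing over $l$ and using the Cauchy--Schwarz inequality,
$$
\frac{R-1}{128}=\sum_l\mat{y}_l^T\mat{H}\mat{y}_l\leq\frac{R}{200}+\frac{3K}{2\tau R}.
$$
Hence $K\geq10^{-3}\tau R^2$ for large $R$.
\end{proof}

For large $R$ these tensors satisfy (\ref{incoh}) with the parameters $\kappa=3/2$ and $\eps=10^{-3}$.
If three modes have size at least a sufficiently large absolute multiple of $R$, Theorem \ref{split}
reaches the same accuracy with $O(R)$ orthogonal terms. General orthogonal decompositions are then
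shorter than all sliced ones by a factor $\Omega(R)$.

\section{Conclusion}\label{sec6}

At a fixed order and accuracy, a CP decomposition with three well-conditioned factor matrices can be
replaced by an orthogonal decomposition with a constant multiple of the number of terms, provided the
three modes are large enough. In this regime, best approximations exist at the price of a constant factor
in length. Strongly orthogonal and SVD-based decompositions do not have this property.

These are existence results, and even the explicit constant in Theorem \ref{split} is far too large for
computation. Lemma \ref{reg} gives no estimate for $D_0$, so the true growth of $C(N,\kappa,\eps)$
remains open. We do not know whether the condition $I_1,I_2,I_3\geq CR$ can be removed, or whether the
constant in Theorem \ref{main} must depend on $\kappa$. Finally, our construction needs $\eps>0$, and it
leaves open the exact orthogonal rank of a well-conditioned tensor of rank $R$.

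\begin{thebibliography}{99}
\small
\bibitem{afks} N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs.
\emph{Combinatorica}, 20:451--476, 2000.
\bibitem{auddy} A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors.
arXiv:2007.09024, 2020.
\bibitem{batselier} K. Batselier, H. Liu, and N. Wong. A constructive algorithm for decomposing a tensor
into a finite sum of orthonormal rank-1 terms. \emph{SIAM J. Matrix Anal. Appl.}, 36:1315--1337, 2015.
\bibitem{bownik} M. Bownik. On Akemann--Weaver conjecture. arXiv:2303.12954, 2023.
\bibitem{chen} J. Chen and Y. Saad. On the tensor SVD and the optimal low rank orthogonal approximation
of tensors. \emph{SIAM J. Matrix Anal. Appl.}, 30:1709--1734, 2009.
\bibitem{desilva} V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank
approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, 30:1084--1127, 2008.
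\bibitem{derksen} H. Derksen. On the nuclear norm and the singular value decomposition of tensors.
\emph{Found. Comput. Math.}, 16:779--811, 2016. arXiv:1308.3860.
\bibitem{elek} G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs.
\emph{Adv. Math.}, 231:1731--1772, 2012.
\bibitem{kolda} T. G. Kolda. Orthogonal tensor decompositions. \emph{SIAM J. Matrix Anal. Appl.},
23:243--255, 2001.
\bibitem{kls} R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices.
\emph{Adv. Math.}, 375:107366, 2020.
\bibitem{li} Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew. On orthogonal tensors and best rank-one
approximation ratio. \emph{SIAM J. Matrix Anal. Appl.}, 39:400--425, 2018.
\bibitem{loeb} P. A. Loeb. Conversion from nonstandard to standard measure spaces and applications in
probability theory. \emph{Trans. Amer. Math. Soc.}, 211:113--122, 1975.
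\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed
characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350, 2015.
\bibitem{mermin} N. D. Mermin. Quantum mysteries revisited. \emph{Amer. J. Phys.}, 58:731--734, 1990.
\bibitem{reed} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}.
Academic Press, revised edition, 1980.
\bibitem{ribot} \'A. Ribot. Unifying singular value decompositions of tensors via aligned orthogonality.
arXiv:2608.03202, 2026.
\bibitem{sorensen} M. S{\o}rensen, L. De Lathauwer, P. Comon, S. Icart, and L. Deneire. Canonical polyadic
decomposition with a columnwise orthonormal factor matrix. \emph{SIAM J. Matrix Anal. Appl.},
33:1190--1213, 2012.
\bibitem{spakula} J. \v{S}pakula and R. Willett. A metric approach to limit operators.
\emph{Trans. Amer. Math. Soc.}, 369:263--308, 2017.
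\bibitem{strassen} V. Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13:354--356, 1969.
\bibitem{zeng} C. Zeng. Rank properties and computational methods for orthogonal tensor decompositions.
arXiv:2103.07053, 2021.
\end{thebibliography}

\end{document}
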